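\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Online Learning for Time Series with Few Terms at Unknown Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online prediction of a bounded time series under the squared loss. The benchmark is an ARMA model with $s$ nonzero coefficients, whose lags are unknown and may be as large as the horizon $T$. We give a deterministic polynomial-time algorithm with regret $O(s\log T)$ against every such AR model and every such MA model of bounded condition number. This rate is optimal. It holds on \emph{every} sequence, with no stochastic model and no restricted eigenvalue condition on the data. For mixed ARMA models we obtain regret $\mathrm{poly}(s)\log T$ in time $s^{O(s^2)}\mathrm{poly}(T)$. The algorithm forces its own prediction errors to behave like white noise, and then uses them to locate the lags.
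\end{abstract}

\section{Introduction}

Many time series depend on a few distant moments of their past. Hourly demand echoes the previous day, week and year, and a signal on a multipath channel is a sum of a few delayed copies of its source. An autoregressive moving average (ARMA) model for such a series has a huge order but only a handful of nonzero coefficients.

Anava, Hazan, Mannor and Shamir \cite{AHMS13} showed that ARMA prediction can be done efficiently with few assumptions on the noise. They replace an $\mathrm{ARMA}(k,q)$ model by a longer autoregression and learn all of its coefficients, with regret $O(k\log T+q\log^2T)$ for the squared loss. Their learner thus pays for every lag up to the largest one, whether or not the model uses it.

Paying only for the lags in use is a problem of sparse linear regression. There, the known routes to the optimal rate either aggregate over exponentially many supports or assume that the features are well conditioned. In time series prediction the features are the past signals, so the adversary chooses them and can make them nearly collinear. One might therefore expect to lose either efficiency or the freedom from assumptions on the data. We show that both can be kept.

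\subsection{Summary of results}

Write $\kappa$ for a bound on the $\ell_1$ norms of the $\mathrm{AR}(\infty)$ and $\mathrm{MA}(\infty)$ expansions of a model. This condition number belongs to the competing model and says nothing about the data. For arbitrary sequences in $[-1,1]$ we prove the following.
\begin{enumerate}
\item One polynomial-time algorithm, which is given only $T$, has regret $O(\kappa^8s\log T)$ against all AR models and all MA models with $s$ terms (Theorem~\ref{main}). The bound extends to every ARMA model for which one of the two expansions is approximately sparse.
\item Against mixed ARMA models with $s$ terms and $\sum_i|\beta_i|\le1-\varepsilon$, regret $\mathrm{poly}(s,\kappa,1/\varepsilon)\log T$ is attainable in time $(2s/\varepsilon)^{O(s^2)}\mathrm{poly}(T)$ (Theorem~\ref{mixed}). Enumerating the lags would take time $T^{\Omega(s)}$.
\item For $s\le T^{1/4}$, every algorithm has regret $\Omega(s\log T)$ against each of the two classes in item 1, already with $\kappa=4/3$ (Theorem~\ref{lower}).
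\end{enumerate}
So for sparse AR and MA prediction with bounded $\kappa$, polynomial time suffices for the minimax regret up to a constant factor.

\subsection{Related work}

The approach of \cite{AHMS13} has been carried to ARIMA models \cite{LHZS16}, unbounded observations \cite{Win21} and Kalman filters \cite{TP20}. These bounds grow with the order or the memory of the model. The dimension-free bounds of \cite{MH26} require the spectrum to avoid a sector. This excludes even one long lag, since the roots of $1-\alpha z^n$ are spread evenly around a circle.

For online regression on arbitrary data, Gerchinovitz \cite{Ger13} obtains regret proportional to $s$, up to logarithms, by exponential weights with a sparsity prior. No polynomial-time implementation is known. Exponentiated gradient \cite{KW97} is efficient and gives $O(\sqrt{T\log T})$ for bounded $\kappa$. To our knowledge this is the best published polynomial-time guarantee for our classes. Gaillard and Wintenberger \cite{GW18} reach $\tilde O(\sqrt s\,T^{1/4})$ for strongly convex adversarial losses, and ask whether the fully sparse rate can be attained efficiently. Our losses are not strongly convex in the coefficients. Kale et al.\ \cite{KKLP17} assume restricted isometry, in a model with limited access to the features. For general designs there is evidence of a computational barrier, for proper \cite{ZWJ14} and for improper \cite{BDT24} learners. Statistical work on sparse time series assumes a stationary or mixing process \cite{ALW12,BM15,WBBM17}.

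We borrow several tools. The prediction rule is defensive forecasting \cite{VTS05}, applied to the Gaussian mixtures used for self-normalized bounds \cite{PKL04,APS11}. Residuals are a classical substitute for unobserved noise \cite{HR82}. Our AR estimate is a one-step debiasing as in \cite{JG15}, followed by thresholding as in \cite{DJ94}. Absorbing errors into the negative quadratic term of the regret is the offset argument of \cite{RS14}. What is new is the use of residuals that are white \emph{by construction} to select lags, in place of any assumption on the design.

\section{Preliminaries and model}

\subsection{Time series modelling}

A \emph{signal} is a vector $x\in\mathbb R^T$, with $x_t=0$ for $t\le0$. We assume $T\ge3$, and use the Euclidean norm and inner product. The truncation $x^{[\tau]}$ agrees with $x$ up to round $\tau$ and is zero afterwards. For an interval $I$, the signal $1_Ix$ agrees with $x$ on $I$ and is zero elsewhere.

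Let $z$ be the delay, $(zx)_t=x_{t-1}$. A \emph{filter} is a power series $F=\sum_{i\ge0}F_iz^i$, taken modulo $z^T$. We write $|F|_1$ and $|F|_2$ for the norms of its coefficient vector. Filters commute, and
\begin{equation}\label{filter}
(Fx)^{[\tau]}=\sum_iF_iz^ix^{[\tau-i]},\qquad \|(Fx)^{[\tau]}\|\le|F|_1\|x^{[\tau]}\|.
\end{equation}

The ARMA model with coefficients $(\alpha,\beta)$ is the equation $AX=Be$, where
\[
A=1-\sum_{i\ge1}\alpha_iz^i,\qquad B=1+\sum_{i\ge1}\beta_iz^i .
\]
It has \emph{$s$ terms} if at most $s\ge1$ of the numbers $\alpha_i,\beta_i$ are nonzero. It is an AR model if $B=1$ and an MA model if $A=1$. Its $\mathrm{AR}(\infty)$ and $\mathrm{MA}(\infty)$ expansions are
\[
W=A/B,\qquad H=B/A .
\]
The \emph{effective sparsity} of a filter is
\[
\cS(F)=1+\sum_{i\ge1}\min\Big\{1,\;|F_i|\sqrt{T/\log T}\Big\}.
\]
An AR model with $s$ terms has $\cS(W)\le s+1$, and an MA model with $s$ terms has $\cS(H)\le s+1$.

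\subsection{The online setting}

In round $t$ the learner predicts $\hat X_t\in[-1,1]$ and then observes $X_t$. Its residual is $u=X-\hat X$. The model predicts $\sum_i\alpha_iX_{t-i}+\sum_i\beta_ie_{t-i}$, where $e=WX$ is its own residual. If the model generated the data, with any noise whatsoever, then $e$ is the true noise. The regret against the model is
\[
R_T=\|u\|^2-\|e\|^2 .
\]
Let $d=e-u$ be the difference between the two sequences of predictions. Then
\begin{equation}\label{offset}
R_T=-2\ip ud-\|d\|^2 .
\end{equation}
Running time counts operations on real numbers, including $\exp$ and square roots.

\subsection{Our assumptions}\label{assume}

\begin{enumerate}
\item $|X_t|\le1$ for all $t$. The sequence is otherwise arbitrary, and may be chosen adaptively.
\item The competing model satisfies $|W|_1\le\kappa$ and $|H|_1\le\kappa$. The learner does not know $\kappa$.
\end{enumerate}
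Every causal and invertible model has a finite $\kappa\ge1$ that does not depend on $T$. If $\sum_i|\alpha_i|$ and $\sum_i|\beta_i|$ are both at most $1-\varepsilon$, one may take $\kappa=2/\varepsilon$, wherever the lags are.

\section{Online sparse time series prediction}

For every model and every learner,
\begin{equation}\label{sysid}
X=Hu+Hd .
\end{equation}
We read this as a linear system with an observed input $u$ and a disturbance $Hd$. The learner can force $u$ to be nearly uncorrelated with its own delays. Correlating $X$ with $u$ then reveals $H$, up to an error controlled by $\|d\|$. This error may be large, but then so is the negative term in \eqref{offset}.

\subsection{Definitions for the algorithm}

Let $\sigma_\tau=\|u^{[\tau]}\|$, so that $\sigma_\tau=0$ for $\tau\le0$. After round $t$, lag $i$ has been in play for only $\tau=t-i$ rounds. We call $\tau$ its \emph{age}.

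\paragraph{Selectors.} A selector has a type $F\in\{W,H\}$, which names the expansion it estimates, and parameters $\kappa,\delta,\theta$, which are powers of two in $[1,10T]$. All lags start inactive. After round $t$ the selector computes a filter $G$ that minimizes
\[
\|(GX-u)^{[t]}\|^2\quad\text{subject to}\quad|G|_1\le\kappa,
\]
up to additive error $1$. This is a convex problem. For each inactive lag $i\ge1$ whose age $\tau=t-i$ has $\sigma_\tau\ge1$, it forms
\[
\tilde H=\sum_{n=0}^{i}\frac{\ip X{z^nu^{[\tau]}}}{\sigma_\tau^2}\,z^n,\qquad
\tilde F_{i,\tau}=\begin{cases}\tilde H_i&\text{for type }H,\\ (2G-G^2\tilde H)_i&\text{for type }W.\end{cases}
\]
These quantities use only the first $t$ rounds. The selector \emph{activates} lag $i$, permanently, if
\begin{equation}\label{rule}
\sigma_\tau|\tilde F_{i,\tau}|\ge2\theta+10\kappa^4\delta^2/\sigma_\tau .
\end{equation}
Let $\tau_i$ be the age at activation, and let $\tau_i=T-i$ if $i$ is never activated.

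\paragraph{Tests.} A test is a list of signals, called features. We use:
\begin{itemize}
\item for each $1\le i<T$, a test with the single feature $z^iX$, and one with the single feature $z^iu$;
\item for each selector and each shift $0\le n<T$, a test with the features
\[
z^n\hat X,\qquad z^{n+i}(X-X^{[\tau_i]}),\qquad z^{n+i}(u-u^{[\tau_i]})\qquad(1\le i<T).
\]
\end{itemize}
The features of lag $i$ are zero until it is activated. Hence the vector $\phi_t$ of feature values at round $t$ is determined by the past and the current prediction. Its entries lie in $[-2,2]$.

Let $M$ be the number of tests. For each test put $g_t=\sum_{n\le t}u_n\phi_n$ and $\Sigma_t=I+\sum_{n\le t}\phi_n\phi_n^\top$, and define
\[
\Phi_t=\frac1M\sum_{\text{tests}}\det(\Sigma_t)^{-1/2}\exp\Big(\tfrac12g_t^\top\Sigma_t^{-1}g_t\Big).
\]
We write $\Phi_t(p,x)$ for its value when $\hat X_t=p$ and $X_t=x$. The analysis also uses
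\[
L=2\log(2M)+\log(1+4T),\qquad\lambda_\tau=\sqrt L\,(\sigma_\tau+1).
\]
Here $M=O(T\log^3T)$, so $\log T\le L=O(\log T)$.

\subsection{Sparse AR and MA models}

\begin{algorithm}[h!]
\caption{Whiten and Select}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE Let $h(p)=\Phi_t(p,1)-\Phi_t(p,-1)$.
\STATE If $h(1)\ge0$, predict $1$. Otherwise, if $h(-1)\le0$, predict $-1$.
\STATE If neither holds, find $p\in[-1,1]$ with $|h(p)|\le1/T$ by bisection, and predict $p$.
\STATE Observe $X_t$, and let every selector activate lags by rule \eqref{rule}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Algorithm~\ref{alg} runs in time polynomial in $T$. For every sequence and every model that satisfy the assumptions of Section~\ref{assume},
\[
R_T=O\big(\kappa^8\min\{\cS(W),\cS(H)\}\log T\big),
\]
with an absolute implied constant. In particular, $R_T=O(\kappa^8s\log T)$ simultaneously for all AR models and all MA models with $s$ terms.
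\end{theorem}

Call a selector \emph{matched} to the model if its parameter $\kappa$ satisfies Assumption 2, and
\[
\delta\ge\|d\|+1,\qquad\theta\ge69\kappa^3\sqrt L .
\]
All our inequalities are deterministic, so we may choose a matched selector in hindsight. The symbol $\lesssim$ hides absolute constants.

\begin{proof}
The running time follows from Lemma~\ref{forecast} below. For the regret we choose a selector, bound what it activates and what it misses, and substitute into \eqref{offset}.

\noindent\textbf{Step 1}: Fix $F\in\{W,H\}$ and write $\cS=\cS(F)$. We may assume $R_T>0$, so that $\|d\|\le2\|u\|\le4\sqrt T$. Let $K\ge69$ be an absolute constant, to be fixed in Step 3. Round $\kappa$ up to a power of two. Then let $\delta$ and $\theta$ be $\|d\|+1$ and $K\kappa^7\sqrt L$, rounded up in the same way. If $\theta>10T$, the claim follows from $R_T\le4T$. Otherwise these are the parameters of a matched selector of type $F$. Put $P=\kappa^4\sqrt{\cS L}$.

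\noindent\textbf{Step 2}: Let $J=\{i\ge1:|F_i|>\sqrt{L/T}\}$, so that $|J|\le\cS-1$. Let $\rho$ be one plus twice the number of activated lags. Lemma~\ref{select}(a) gives $\rho\le2\cS+2\kappa^6\delta^2/\theta^2$, and hence
\[
\kappa^4\sqrt{\rho L}\lesssim P+\delta/K .
\]
We measure what is missed before activation by
\begin{equation}\label{psi}
\Psi_1=\sum_{i\ge1}|F_i|\lambda_{\tau_i},\qquad\Psi_2=\Big(\sum_{i\ge1}F_i^2\sigma_{\tau_i}^2\Big)^{1/2}.
\end{equation}
For $i\notin J$ we have $|F_i|\sigma_{\tau_i}\le2\sqrt T|F_i|\le2\sqrt L\min\{1,|F_i|\sqrt{T/\log T}\}$. These terms sum to at most $2\cS\sqrt L$, and their squares to at most $4\cS L$. On $J$ we use Lemma~\ref{select}(b), and for $\Psi_1$ also the Cauchy--Schwarz inequality. This gives
\begin{align*}
\Psi_2&\lesssim\theta\sqrt{\cS}+\kappa^3\delta\lesssim\kappa^3(KP+\delta),\\
\kappa\Psi_1&\le\kappa\sqrt L\big(\kappa+\sqrt{\cS}\,\Psi_2+2\cS\sqrt L\big)\lesssim P(KP+\delta).
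\end{align*}

\noindent\textbf{Step 3}: Lemma~\ref{cost} now yields $|\ip ud|\lesssim(P+\delta/K)(KP+\delta)$. Thus
\[
|\ip ud|\le C(KP^2+\delta^2/K)
\]
for an absolute constant $C$ that does not depend on $K$. Take $K\ge16C$. Since $\delta^2\le8\|d\|^2+8$, equation \eqref{offset} gives $R_T\le2CKP^2+1$, which is the claim.
\end{proof}

It remains to prove the lemmas. The first says that the residuals pass every test.

\begin{lemma}\label{forecast}
Algorithm~\ref{alg} runs in time $M\cdot\mathrm{poly}(T)$. Suppose a test has at most $\rho\ge1$ features that are not identically zero, and let $f_t=a^\top\phi_t$ for any vector $a$. Then for every $t\le T$,
\[
|\ip u{f^{[t]}}|\le\sqrt{\rho L}\,\big(\|f^{[t]}\|+|a|_2\big).
\]
\end{lemma}

\begin{proof}
By Gaussian integration, the summand of $\Phi_t$ for a test equals
\[
\mathbb E_{a\sim N(0,I)}\exp\Big(\sum_{n\le t}\big[u_n\,a^\top\phi_n-\tfrac12(a^\top\phi_n)^2\big]\Big).
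\]
So $\Phi_t(p,x)$ is convex in $x$. If $x\in\{\pm1\}$ has mean $p$, Hoeffding's lemma gives $\mathbb E\exp(c(x-p)-c^2/2)\le1$ for all $c$. Therefore
\[
\tfrac{1+p}2\Phi_t(p,1)+\tfrac{1-p}2\Phi_t(p,-1)\le\Phi_{t-1}.
\]
In each of the three cases of the algorithm, it follows that $\max\{\Phi_t(\hat X_t,1),\Phi_t(\hat X_t,-1)\}\le\Phi_{t-1}+1/T$. By convexity and $\Phi_0=1$ we get $\Phi_t\le2$ for all $t$.

Hadamard's inequality gives $\det\Sigma_t\le(1+4T)^\rho$, so $g_t^\top\Sigma_t^{-1}g_t\le\rho L$. The stated bound follows from $(a^\top g_t)^2\le(g_t^\top\Sigma_t^{-1}g_t)(a^\top\Sigma_ta)$ and $a^\top\Sigma_ta=\|f^{[t]}\|^2+|a|_2^2$.

When bisection is used, $h(1)<0<h(-1)$. For all $p,x\in[-1,1]$ we have $\Sigma_t\succeq I$ and $g_t^\top\Sigma_t^{-1}g_t\le4T$, so $h$ is $\exp(O(T))$-Lipschitz and $O(T)$ bisection steps suffice. All matrices have dimension at most $2T$, and the selectors solve polynomially many least squares problems over $\ell_1$ balls.
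\end{proof}

Next we show that the delays of $u$ are nearly orthogonal, even when each one is truncated at its own age.

\begin{lemma}\label{white}
For distinct $i,j\ge0$ and all $\tau,\tau'\le T$,
\begin{equation}\label{pair}
|\ip{z^iu^{[\tau]}}{z^ju^{[\tau']}}|\le\lambda_{\min(\tau,\tau')}.
\end{equation}
Moreover, the following hold for any choice of ages $a_i\le T$.
\begin{enumerate}
\item[(a)] For any filter $V$ and $i+\tau\le T$, $\;|\ip{Vu}{z^iu^{[\tau]}}-V_i\sigma_\tau^2|\le|V|_1\lambda_\tau$.
\item[(b)] For any numbers $c_i$, $\;\|\sum_ic_iz^iu^{[a_i]}\|^2\le\sum_ic_i^2\sigma_{a_i}^2+|c|_1\sum_i|c_i|\lambda_{a_i}$.
\item[(c)] For a signal $x$ and $\sigma_\tau\ge1$, define
\[
b_{i,\tau}(x)=\Big(\frac{|\ip x{z^iu^{[\tau]}}|}{\sigma_\tau}-\sqrt L-\frac{\|x\|^2}{\sigma_\tau}\Big)_+ .
\]
Then $\sum_ib_{i,a_i}(x)^2\le\|x\|^2$, where $i$ ranges over any set of lags $i\ge0$ with $\sigma_{a_i}\ge1$.
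\end{enumerate}
\end{lemma}

\begin{proof}
Say $i>j$. The inner product in \eqref{pair} equals $\ip u{(z^{i-j}u)^{[t]}}$ with $t=\min\{\tau',\tau+i-j,T-j\}$. The truncated feature has norm $\sigma_{t-i+j}\le\sigma_{\min(\tau,\tau')}$, so Lemma~\ref{forecast} gives \eqref{pair}. Parts (a) and (b) follow by expanding and applying \eqref{pair} to the off-diagonal terms.

For (c), write $b_i=b_{i,a_i}(x)$. Let $c_i=\pm b_i/\sigma_{a_i}$, with the sign of $\ip x{z^iu^{[a_i]}}$, and let $y=\sum_ic_iz^iu^{[a_i]}$. By the definition of $b_i$,
\[
\ip xy=|b|_2^2+\sqrt L\,|b|_1+\|x\|^2|c|_1 .
\]
By (b) and $\lambda_{a_i}\le2\sqrt L\sigma_{a_i}$,
\[
\ip xy\le\|x\|\Big(|b|_2+\sqrt{2\sqrt L\,|b|_1|c|_1}\Big)\le\|x\|\,|b|_2+\sqrt L\,|b|_1+\|x\|^2|c|_1 .
\]
Comparing the two gives $|b|_2\le\|x\|$.
\end{proof}

Part (c) lets all lags share one error budget, although they are examined in different rounds. This is what makes the regret linear in the sparsity.

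\begin{lemma}\label{estimate}
For a matched selector of type $F$ there are numbers $\nu_{i,\tau}\ge0$ such that each of its estimates satisfies
\[
\sigma_\tau|\tilde F_{i,\tau}-F_i|\le67\kappa^3\sqrt L+10\kappa^4\delta^2/\sigma_\tau+\nu_{i,\tau}.
\]
For any set of lags, and any choice of one age $a_i$ per lag with $\sigma_{a_i}\ge1$, we have $\sum_i\nu_{i,a_i}^2\le\kappa^6\delta^2$.
\end{lemma}

\begin{proof}
Fix $i$ and $\tau$. Put $t=i+\tau$, $\sigma=\sigma_\tau$ and $\lambda=\lambda_\tau\le2\sqrt L\sigma$. By \eqref{sysid} and Lemma~\ref{white}(a), for $0\le n\le i$,
\[
\tilde H_n=H_n+\xi_n+\zeta_n,\qquad|\xi_n|\le\frac{\kappa\lambda}{\sigma^2},\qquad\zeta_n=\frac{\ip{Hd}{z^nu^{[\tau]}}}{\sigma^2}.
\]
Since $\|Hd\|\le\kappa\delta$,
\begin{equation}\label{zeta}
\sigma|\zeta_n|\le\sqrt L+\kappa^2\delta^2/\sigma+b_{n,\tau}(Hd).
\end{equation}
For type $H$, take $\nu_{i,\tau}=b_{i,\tau}(Hd)$ and apply Lemma~\ref{white}(c).

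For type $W$, we first show that $G$ is close to $W$. Let $v=GX-u$. The filter $W$ is feasible in the problem that defines $G$, and $WX-u=d$, so $\|v^{[t]}\|\le\delta$. Since filters commute,
\[
(G-W)u=Wv-Gd,\qquad\text{and so}\qquad\|((G-W)u)^{[t]}\|\le2\kappa\delta .
\]
Let $D$ be the part of $G-W$ of degree at most $i$. Then $|D|_1\le2\kappa$. Put $Q=(\sigma^2|D|_2^2+4\kappa^2\lambda)^{1/2}$. The signal $Du^{[\tau]}$ vanishes after round $t$, and its norm is at most $Q$ by Lemma~\ref{white}(b). Lemma~\ref{white}(a) then gives
\[
Q^2-8\kappa^2\lambda\le\ip{(G-W)u}{Du^{[\tau]}}\le2\kappa\delta Q,
\]
and therefore $Q^2\le16\kappa^2\lambda+4\kappa^2\delta^2$.

Regard $\xi$ and $\zeta$ as filters. Using $HW=1$, we have modulo $z^{i+1}$
\[
W-(2G-G^2\tilde H)=HD^2+G^2\xi+(G+W)D\zeta+W^2\zeta .
\]
Every coefficient of $D^2$ is at most $|D|_2^2\le Q^2/\sigma^2$ in absolute value. For $n\le i$, Lemma~\ref{white}(b) gives
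\[
\sigma^2|(D\zeta)_n|=\Big|\Big\langle Hd,\sum_{j\le n}D_jz^{n-j}u^{[\tau]}\Big\rangle\Big|\le\kappa\delta Q .
\]
So the first three terms contribute to the $i$th coefficient at most
\[
\frac{\kappa Q^2+\kappa^3\lambda+2\kappa^2\delta Q}{\sigma^2}\le\frac{2\kappa Q^2+\kappa^3\lambda+\kappa^3\delta^2}{\sigma^2}\le\frac{66\kappa^3\sqrt L}{\sigma}+\frac{9\kappa^3\delta^2}{\sigma^2}.
\]
For the last term, \eqref{zeta} gives
\[
\sigma|(W^2\zeta)_i|\le\kappa^2\sqrt L+\kappa^4\delta^2/\sigma+\nu_{i,\tau},\qquad\text{where}\quad\nu_{i,\tau}=\sum_{j\le i}|(W^2)_j|\,b_{i-j,\tau}(Hd).
\]
This proves the first claim. For each fixed $j$, Lemma~\ref{white}(c) gives $\sum_{i\ge j}b_{i-j,a_i}(Hd)^2\le\kappa^2\delta^2$. The second claim follows from Minkowski's inequality and $|W^2|_1\le\kappa^2$.
\end{proof}

\begin{lemma}\label{select}
A matched selector of type $F$ has the following properties.
\begin{enumerate}
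\item[(a)] It activates at most $\kappa^6\delta^2/\theta^2$ lags with $|F_i|\le\sqrt{L/T}$.
\item[(b)] For every set $J$ of positive lags, $\sum_{i\in J}F_i^2\sigma_{\tau_i}^2\le18\theta^2|J|+47\kappa^6\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
A lag as in (a) has $\sigma_{\tau_i}|F_i|\le2\sqrt L$. If it is activated, then \eqref{rule} and Lemma~\ref{estimate} force $\nu_{i,\tau_i}\ge2\theta-69\kappa^3\sqrt L\ge\theta$. The bound on $\sum_i\nu_{i,\tau_i}^2$ proves (a).

For (b), fix $i\in J$ and let $\tau=\tau_i-1$, so that $\sigma_{\tau_i}^2\le\sigma_\tau^2+4$. If $\sigma_\tau<1$, lag $i$ contributes at most $5F_i^2$. Otherwise it was examined at age $\tau$ and not activated. Then $y=\sigma_\tau|F_i|$ satisfies
\[
y\le3\theta+\nu_{i,\tau}+20\kappa^4\delta^2/\sigma_\tau .
\]
Multiplying by $y$ and using $2ab\le a^2+b^2$ gives
\[
y^2\le18\theta^2+2\nu_{i,\tau}^2+40\kappa^4\delta^2|F_i| .
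\]
The lag contributes at most $y^2+4F_i^2$. Summing over $J$, with Lemma~\ref{estimate} and $|F|_1\le\kappa$, proves (b).
\end{proof}

\begin{lemma}\label{cost}
For a matched selector of type $F$, let $\rho$ be one plus twice the number of activated lags, and let $\Psi_1,\Psi_2$ be as in \eqref{psi}. Then
\[
|\ip ud|\lesssim\kappa\Psi_1+\kappa\sqrt{\rho L}\,(\Psi_2+\kappa\delta)+\kappa^2\rho L .
\]
\end{lemma}

\begin{proof}
Each test of this selector has at most $\rho$ nonzero features. Put $\Psi=\Psi_2+\sqrt{\kappa\Psi_1}$.

For type $H$, equation \eqref{sysid} gives $Hd=\hat X-\sum_{i\ge1}H_iz^iu=f-\mu$, where
\[
f=\hat X-\sum_{i\ge1}H_iz^i(u-u^{[\tau_i]}),\qquad\mu=\sum_{i\ge1}H_iz^iu^{[\tau_i]} .
\]
Lemma~\ref{white} gives $\|\mu\|\le\Psi$ and $|\ip u{z^n\mu}|\le\Psi_1$ for all $n\ge0$. Hence $\|f\|\le\kappa\delta+\Psi$. The signal $z^nf$ is a combination of the features of the test with shift $n$, with coefficients of norm at most $\kappa$. Since $d=\sum_nW_nz^n(f-\mu)$, Lemma~\ref{forecast} gives
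\[
|\ip ud|\le\kappa\Psi_1+\kappa\sqrt{\rho L}\,(\kappa\delta+\Psi+\kappa).
\]

For type $W$, we have $d=\hat X+\sum_{i\ge1}W_iz^iX=f+\mu$, where
\[
f=\hat X+\sum_{i\ge1}W_iz^i(X-X^{[\tau_i]}),\qquad\mu=\sum_{i\ge1}W_iz^iX^{[\tau_i]} .
\]
Equations \eqref{filter} and \eqref{sysid}, and the single-feature tests, show that for $i\ge1$
\begin{equation}\label{xbound}
\|X^{[\tau]}\|\le\kappa(\sigma_\tau+\delta),\qquad|\ip u{z^iX^{[\tau]}}|\le\sqrt L\,(\|X^{[\tau]}\|+1).
\end{equation}
So $|\ip u\mu|\le\kappa\Psi_1+\kappa^2\delta\sqrt L$. The same two equations give
\[
\mu=\sum_{n\ge0}H_nz^n\sum_{i\ge1}W_iz^iu^{[\tau_i-n]}+\sum_{i\ge1}W_iz^i(Hd)^{[\tau_i]} .
\]
By Lemma~\ref{white}(b), $\|\mu\|\le\kappa\Psi+\kappa^2\delta$. Since $\|f\|\le\delta+\|\mu\|$, Lemma~\ref{forecast} gives
\[
|\ip ud|\le\kappa\Psi_1+\kappa^2\delta\sqrt L+\sqrt{\rho L}\,(\delta+\kappa\Psi+\kappa^2\delta+\kappa).
\]
In both cases we finish with $\kappa\sqrt{\rho L}\sqrt{\kappa\Psi_1}\le\kappa^2\rho L+\kappa\Psi_1$.
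\end{proof}

\subsection{Sparse mixed ARMA models}

When both $A$ and $B$ are nontrivial, neither expansion need be sparse. The two polynomials may also nearly share a factor, so that some of their lags are invisible in the data. We handle this by adding more tests.

As in \cite{AHMS13}, assume $\sum_i|\beta_i|\le1-\varepsilon$. We may also assume $\kappa\le10T$ and $s\le2T$, as the bounds below are trivial otherwise. With $m=\lceil2\varepsilon^{-1}\log(10T)\rceil$,
\begin{equation}\label{expand}
W=A\sum_{n<m}(1-B)^n+W(1-B)^m,\qquad|W(1-B)^m|_1\le\frac1{10T}.
\end{equation}
If $r\le s$ of the terms are MA terms, the first summand has at most $(s+1)m^r$ monomials. Put $N=\min\{T,(s+1)m^s\}$.

For a selector of type $W$, let $\Lambda_t$ be the list consisting of $0$ and the lags activated before round $t$. A \emph{pattern} is a sequence of $s$ triples $(a_n,b_n,c_n)$ with $0\le a_n<n$ and $1\le b_n,c_n\le N$. From a list $(l_1,l_2,\dots)$ it generates the lags
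\[
j_0=0,\qquad j_n=j_{a_n}+l_{b_n}-l_{c_n}\quad(1\le n\le s).
\]
An undefined value is replaced by $0$. For each selector of type $W$, each pattern, each round $a$ and each shift $0\le n<T$, add a test with the features
\[
z^n(1_{[a,T]}\hat X),\qquad z^n(1_{[a,T]}z^jX),\qquad z^n(1_{[a,T]}z^ju),
\]
where $j$ ranges over the positive lags that the pattern generates from $\Lambda_a$.

\begin{theorem}\label{mixed}
Given $s$ and $\varepsilon$, Algorithm~\ref{alg} with these additional tests runs in time $(2s/\varepsilon)^{O(s^2)}\mathrm{poly}(T)$. Under the assumptions of Section~\ref{assume}, its regret against every ARMA model with $s$ terms and $\sum_i|\beta_i|\le1-\varepsilon$ is
\[
R_T=O\big(\kappa^8s^8\varepsilon^{-4}\log T\big).
\]
\end{theorem}

\begin{proof}
Now $M\le(sN^2)^s\,\mathrm{poly}(T)$, so $L=O(s\log T)$. The running time follows from $(\log T)^n\le n!\,T$ with $n=O(s^2)$. All the lemmas hold with the new value of $L$.

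\noindent\textbf{Step 1}: Choose $\kappa$ and $\delta$ as in the proof of Theorem~\ref{main}, and let $\theta$ be $69\kappa^3(\sqrt L+\delta)$ rounded up to a power of two. If $\theta>10T$, then $T\lesssim\kappa^6L$ and we are done. Otherwise take the selector of type $W$ with these parameters. By Lemma~\ref{select}(a) it activates no lag with $|W_i|\le\sqrt{L/T}$, so $|\Lambda_t|\le N$ by \eqref{expand}. Lemma~\ref{select}(b), applied to single lags, gives
\begin{equation}\label{small}
|W_i|\sigma_{t-i}\le5\theta\qquad\text{for all }t\text{ and all }i\notin\Lambda_t .
\end{equation}

Let $\mathcal B_t$ be the smallest subset of $\operatorname{supp}B$ that contains $0$ and contains $\operatorname{supp}B\cap(\mathcal B_t+\Lambda_t-\Lambda_t)$. Let $\mathcal A_t=\operatorname{supp}A\cap(\mathcal B_t+\Lambda_t)$. Some pattern generates $\mathcal A_t\cup\mathcal B_t$ from $\Lambda_t$. Both sets grow with $t$, so the rounds split into at most $s+1$ intervals on which both are constant. We call these intervals phases.

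\noindent\textbf{Step 2}: We show that the remaining lags can be dropped. Fix a phase, and let $t$ be its last round. Let $A'$ and $B'$ be the restrictions of $A$ and $B$ to $\mathcal A_t$ and $\mathcal B_t$, and put $E=A'-B'W$. Then $E_0=0$. Also $|E|_1\le4\kappa$, since $A=BW$ and $|B|_1\le2$.

Split $W=W^{\rm in}+W^{\rm out}$ into its parts on and off $\Lambda_t$, and let $Z=\mathcal B_t+\Lambda_t$. The filter $B'W^{\rm in}$ is supported on $Z$. By the definition of $\mathcal B_t$, the filter $(B-B')W^{\rm in}$ vanishes on $Z$. Restricting $A=BW$ to $Z$ therefore gives $A'=B'W^{\rm in}+(BW^{\rm out})|_Z$, that is,
\[
E=(BW^{\rm out})|_Z-B'W^{\rm out}.
\]
The weights $\sigma_{t-i}$ are nonincreasing in $i$. So multiplication by a filter $V$ increases the weighted $\ell_\infty$ and $\ell_1$ norms by a factor of at most $|V|_1$. By \eqref{small}, $\max_i|(BE)_i|\sigma_{t-i}\le40\theta$. On the other hand, $BE=A'B-B'A$ has at most $(s+1)^2$ monomials, and $|1/B|_1\le1/\varepsilon$. Hence $\sum_i|E_i|\sigma_{t-i}\le40(s+1)^2\theta/\varepsilon$. With \eqref{xbound} this yields
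\[
\Xi:=\sum_i|E_i|\big(\|X^{[t-i]}\|+1\big)\lesssim\kappa s^2\theta/\varepsilon .
\]

\noindent\textbf{Step 3}: Write $B'd=f-EX$, where
\[
f=A'X-B'u=\hat X+\sum_{j\ge1}A'_jz^jX-\sum_{j\ge1}B'_jz^ju .
\]
Then $\|f^{[t]}\|\le2\delta+\Xi$. Let $I=[a,b]$ lie inside the phase, and let $n\ge0$. The signal $z^n(1_If)$ is a truncated combination of the features of a pattern test with starting round $a$. That test has at most $2s+1$ features, and the coefficients have norm at most $4\kappa$. Moreover, \eqref{xbound} gives $|\ip u{z^n(1_IEX)}|\le2\sqrt L\,\Xi$. By Lemma~\ref{forecast},
\[
|\ip u{z^n(1_IB'd)}|\le\gamma,\qquad\text{where}\quad\gamma\lesssim\kappa s^{5/2}\theta\sqrt L/\varepsilon
\]
can be taken to be the same for all phases.

\noindent\textbf{Step 4}: Let $\Gamma$ be the maximum of $|\ip u{z^n(1_Id)}|$ over all $n\ge0$ and all intervals $I$. Let $y$ be the signal that equals $B'd$ on each phase, with the $B'$ of that phase. Then $|\ip u{z^n(1_Iy)}|\le(s+1)\gamma$ for every interval $I$. The set $I_j=\{t:j\in\mathcal B_t\}$ is an interval, and
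\[
1_Id=1_Iy-\sum_{j\ge1}\beta_j\,z^j\big(1_{(I\cap I_j)-j}\,d\big).
\]
It follows that $\Gamma\le(s+1)\gamma+(1-\varepsilon)\Gamma$. Therefore
\[
|\ip ud|\le\Gamma\lesssim\kappa^4s^{7/2}\varepsilon^{-2}\sqrt L\,\big(\sqrt L+\|d\|\big).
\]
Substituting in \eqref{offset} and maximizing over $\|d\|$ gives $R_T\lesssim\kappa^8s^7\varepsilon^{-4}L$.
\end{proof}

\section{Additional results}

\subsection{A matching lower bound}

The following bound uses the standard relation between regret and mutual information.

\begin{theorem}\label{lower}
Let $T$ be sufficiently large and $1\le s\le T^{1/4}$. For every algorithm, possibly randomized, there are a sequence in $\{\pm1\}^T$ and an AR model with $s$ terms and $\kappa=4/3$ for which the expected regret is $\Omega(s\log T)$. The same holds for MA models.
\end{theorem}

\begin{proof}
Let $a=1/(4s)$, and let $J$ be a uniformly random $s$-subset of $\{1,\dots,\lfloor T/2\rfloor\}$. Take $W=1-a\sum_{i\in J}z^i$ in the AR case and $W=(1+a\sum_{i\in J}z^i)^{-1}$ in the MA case. In both cases $|1-W|_1\le1/3$ and $|H|_1\le4/3$. Draw $X_t\in\{\pm1\}$ with conditional mean $\mu_t=((1-W)X)_t$.

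By conditioning on its randomness we may take the algorithm to be deterministic. Its expected regret is $\sum_t\mathbb E(\hat X_t-\mu_t)^2$, and clipping $\hat X_t$ to $[-\frac13,\frac13]$ does not increase this. The KL divergence between laws on $\{\pm1\}$ with means $\mu$ and $p$ is at most $(\mu-p)^2/(1-p^2)$. By the chain rule, $\mathbb ER_T\ge\frac89I(J;X)$, where $I$ denotes mutual information.

We claim that the support with the smallest squared loss is $J$ with probability $1-o(1)$. Fix $J$ and another support $J'$ with predictions $\mu'_t$. Put $w=\mu-\mu'$ and $V=\|w\|^2$. If $i$ is the least element of the symmetric difference of $J$ and $J'$, then $w_{n+i}$ equals $\pm aX_n$ plus a function of $X_1,\dots,X_{n-1}$. Given those values, $|w_{n+i}|\ge a$ with probability at least $1/3$. By Azuma's inequality, $V\ge a^2T/8$ except with probability $\exp(-\Omega(T))$.

The loss of $J'$ minus the loss of $J$ is $V+2\ip w{X-\mu}$. By Hoeffding's lemma, $\exp(-\frac12\ip w{X-\mu}-V/8)$ has mean at most $1$. When the loss difference is nonpositive, this quantity is at least $\exp(V/8)$. So $J'$ does as well as $J$ with probability at most $\exp(-a^2T/64)+\exp(-\Omega(T))=\exp(-\Omega(\sqrt T))$. A union bound over at most $T^s$ supports proves the claim. Fano's inequality now gives
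\[
I(J;X)\ge\tfrac12\log\binom{\lfloor T/2\rfloor}s-\log2=\Omega(s\log T).\qedhere
\]
\end{proof}

\subsection{Application of Theorem~\ref{main} to seasonal and approximately sparse models}

The polynomial-time algorithm also covers many mixed models. Suppose a model has $s$ terms and $\sum_i|\beta_i|\le1-\varepsilon$, and that its MA part has $r$ terms and order $q\ge1$. Then \eqref{expand} gives $\cS(W)\le(s+1)\min\{m^r,qm\}+1$. For fixed $\kappa$ and $\varepsilon$, the regret is therefore $O(sq\log^2T)$, wherever the AR lags are. If $r$ is also fixed, it is $O(s\log^{r+1}T)$, wherever all the lags are. This includes seasonal models with unknown periods.

Exact sparsity is not needed either. If $\sum_{i\ge1}|F_i|^p\le1$ for some $0<p\le1$ and some $F\in\{W,H\}$, then $\cS(F)\le1+(T/\log T)^{p/2}$. The regret is then $O(\kappa^8T^{p/2}\log^{1-p/2}T)$.

\section{Conclusion and discussion}

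Sparse AR and MA models of bounded condition number can be learned at the minimax rate, in polynomial time, on every bounded sequence. The proof relies on the fact that every feature was once a target, which the learner had a chance to whiten. For the same reason it needs the convention that signals start from zero. With an arbitrary observed past and lags $T,2T,3T,\dots$, the problem would be general sparse regression.

Three questions remain open. First, for general mixed models we have not obtained regret $\mathrm{poly}(s,\log T)$ in time polynomial in both $s$ and $T$, and the power of $s$ in Theorem~\ref{mixed} does not match the lower bound. Second, Assumption 2 excludes unit roots unless they are first removed by differencing, and we do not know what dependence on $\kappa$ efficient algorithms require. We have not optimized the exponent of $\kappa$ or the running time, which is a large polynomial. Third, unlike \cite{AHMS13}, we treat only the squared loss. For other losses the natural tests decorrelate the derivative of the loss from the past, and this does not make the residuals white.

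\end{document}
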